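\documentclass[12pt,a4paper]{article}
\usepackage[cm]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\Td}{T_\text{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\title{\LARGE\bf On the Size of Recursively Feasible Polyhedral Approximations in Model Predictive Control with Laguerre Basis Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the trajectories of a model predictive controller are spanned by $s\geq2$ Laguerre functions with decay rate $\lambda$, a symmetric amplitude bound becomes a semi-infinite constraint. We replace it by one fixed polytope in coefficient space. The polytope has to imply the bound, contain the admissible set scaled by $e^{-\epsilon}$, and preserve recursive feasibility for every plant at the sampling time $\Td$. We prove that the least number of inequalities is $s+s/\sqrt\epsilon+s^2/(\epsilon+s\lambda\Td)$, up to absolute constant factors. The last term is due to recursive feasibility. Under arbitrarily fast sampling it is quadratic in $s$ at fixed accuracy, and $N$ inequalities force a scaling factor of at most $\exp(-cs^2/N)$. The optimal order is attained by constraint sampling with a tightening that grows along the horizon.
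\end{abstract}

\section{Outline}
Muehlebach and D'Andrea \cite{MD} parametrize the trajectories of a model predictive control (MPC) algorithm with basis functions. They prove recursive feasibility for the exact semi-infinite constraint, and they propose a fixed polyhedral approximation that turns the online problem into a quadratic program. For Laguerre functions and symmetric bounds, we determine how small such an approximation can be if it is to retain recursive feasibility.

Sec.~\ref{Sec:Not} introduces the setting. Sec.~\ref{Sec:Main} states the result and compares it with earlier work. Two constraint sampling schemes, which give the upper bound, are described in Sec.~\ref{Sec:Upper}. Sec.~\ref{Sec:Chain} associates a Markov chain with an arbitrary invariant polytope, and Sec.~\ref{Sec:Lower} derives the lower bound from this chain. The auxiliary results on Laguerre functions and on determinants are proved in Sec.~\ref{Sec:PropB} and Sec.~\ref{Sec:Det}.

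\section{Notation}\label{Sec:Not}
For $s\geq2$ and $\lambda>0$, the first $s$ Laguerre functions $\tau=(\tau_1,\dots,\tau_s)$ span the space
\begin{equation}
V:=\{p(t)e^{-\lambda t}\;|\;p\text{ a real polynomial of degree less than }s\}.
\end{equation}
They comply with the two assumptions of \cite{MD}:
\begin{itemize}
\item[A1)] They are orthonormal in $L^2(0,\infty)$.
\item[A2)] There is a matrix $M\in\mathbb R^{s\times s}$ with $\dot\tau=M\tau$.
\end{itemize}
Integrating the derivative of $\tau\tau\T$ gives $M+M\T=-\tau(0)\tau(0)\T$. Hence $e^{Mt}$, $t\geq0$, does not increase the Euclidean norm $|\cdot|$.

We identify $f=\tau\T\eta\in V$ with its parameter vector $\eta$, and write $a(f):=a\T\eta$ for $a\in\mathbb R^s$. The time shift $S_tf:=f(\cdot+t)$ corresponds to $\eta\mapsto e^{M\T t}\eta$. The admissible set is
\begin{equation}
\cC:=\{f\in V\;|\;\|f\|_\infty\leq1\},\qquad \|f\|_\infty:=\sup_{t\geq0}|f(t)|.
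\end{equation}
Rescaling time does not affect $\|f\|_\infty$. In the proofs we therefore take $\lambda=1$, so that the sampling time $\Td$ of the controller becomes $h:=\lambda\Td$. We abbreviate
\begin{equation}
m:=\lfloor s/2\rfloor\geq s/3,\qquad \|f\|_2^2:=\int_0^{3s}f^2\dt,\qquad \sym X:=\tfrac12(X+X\T).
\end{equation}
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The following properties hold for $\lambda=1$ and a fixed absolute constant $K\geq1$. They are proved in Sec.~\ref{Sec:PropB}.
\begin{itemize}
\item[B1)] Let $G(y)=q(y)e^{-y^2}$, where $q$ is a polynomial with $\deg q\leq2s$, and let $\|\cdot\|_{\mathbb R}$ be the supremum norm on $\mathbb R$. Then $\|G'\|_{\mathbb R}\leq\sqrt{Ks}\,\|G\|_{\mathbb R}$ and $\|G''\|_{\mathbb R}\leq Ks\|G\|_{\mathbb R}$. If $\deg q<2s$, then also $|yG(y)|\leq\sqrt{2s}\,\|G\|_{\mathbb R}$ for all $y$.
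\item[B2)] For $f\in V$ and $t>0$,
\begin{equation*}
|f(t)|\leq\frac{2s}t\|f\|_\infty,\qquad |\dot f(t)|\leq C\sqrt{\frac st}\,\|f\|_\infty,\qquad |f(t)|\leq\frac{Cs}t\|f\|_2.
\end{equation*}
\item[B3)] Polynomials of degree less than $s$ satisfy $\max_{[0,2s]}|p|\leq6^s\max_{[s,2s]}|p|$. Every $f\in V$ satisfies $\|f\|_\infty\leq e^{4s}\max_{[s,2s]}|f|$.
\item[B4)] For each $T\in[0,m]$ there is $\psi_T\in V$ with $\psi_T(T)=1$, $\int_0^\infty\psi_T^2\dt\leq C$, and
\begin{equation*}
0\leq\psi_T(t)\leq1-c\min\{1,(t-T)^2\},\quad\forall t\geq0.
\end{equation*}
\end{itemize}

\section{Polyhedral approximation of the semi-infinite constraint}\label{Sec:Main}
In the MPC algorithm of \cite{MD}, each component of the predicted state $\tilde x$ and input $\tilde u$ belongs to $V$. The predictions satisfy the linear dynamics and the initial condition exactly, and $\tilde u$ is applied for a time $\Td$. A symmetric bound on a linear combination $f$ of the components of $\tilde x$ and $\tilde u$ reads $f\in\cC$ after normalization. We replace it by $f\in\cP$, where
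\begin{equation}
\cP=\{f\in V\;|\;a_i(f)\leq1,\ i=1,\dots,N\}.\label{eq:P}
\end{equation}
The vectors $a_i\in\mathbb R^s$ are arbitrary and need not come from sampling. For $\epsilon>0$ and $\Td\geq0$ we consider three requirements:
\begin{itemize}
\item[R1)] $\cP\subset\cC$.
\item[R2)] $e^{-\epsilon}\cC\subset\cP$.
\item[R3)] $S_{\Td}\cP\subset\cP$. For $\Td=0$ (arbitrarily fast sampling) we require $S_t\cP\subset\cP$ for all $t\geq0$.
\end{itemize}
For small $\epsilon$, R2 corresponds to the tightening factor $1-\epsilon$ of \cite[Sec.~3.1]{MD}. Requirement R3 has the following meaning.

\begin{proposition}\label{Prop:RF}
Let $\Td>0$. The MPC algorithm with constraints of the form $f\in\cP$ is recursively feasible for every plant if and only if R3 holds. R3 is already necessary for a chain of $s$ integrators with a bound on the first state.
\end{proposition}
\begin{proof}
Under R3 the shifted predictions are feasible at the next step, as in \cite[Prop.~8.1]{MD}. Conversely, consider $x_1^{(s)}=u$ with the constraint $f=\tilde x_1\in\cP$. The map $f\mapsto(f(0),\dots,f^{(s-1)}(0))$ is a bijection from $V$ to $\mathbb R^s$. Each initial state therefore admits exactly one prediction $f$, and it is feasible if and only if $f\in\cP$. The state reached at time $\Td$ corresponds to $S_{\Td}f$.
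\end{proof}

\begin{theorem}\label{Thm}
Let $s\geq2$, $\lambda>0$, $\epsilon>0$, and $\Td\geq0$. The smallest number $N^*$ of inequalities in a polytope \eqref{eq:P} that fulfills R1--R3 satisfies
\begin{equation}
c\Big(s+\frac s{\sqrt\epsilon}+\frac{s^2}{\epsilon+s\lambda\Td}\Big)\leq N^*\leq C\Big(s+\frac s{\sqrt\epsilon}+\frac{s^2}{\epsilon+s\lambda\Td}\Big).\label{eq:main}
\end{equation}
The upper bound is attained with inequalities of the form $|f(t_i)|\leq b_i$. If R3 is dropped, the same estimates hold without the third term.
\end{theorem}

The theorem has three consequences.
\begin{itemize}
\item[1)] For $\epsilon\leq1$ and $\Td=0$, recursive feasibility squares the number of inequalities: the order rises from $s/\sqrt\epsilon$ to $s^2/\epsilon$.
\item[2)] For $\Td=0$ and a budget of $N\geq Cs$ inequalities, the best factor in R2 lies between $\exp(-Cs^2/N)$ and $\exp(-cs^2/N)$. A budget proportional to $s$ gives a constant factor without R3, but only an exponentially small one with R3. For the integrator chain, this is the factor by which the set of feasible initial states shrinks in the worst direction.
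\item[3)] For $\lambda\Td\geq\sqrt\epsilon$, recursive feasibility costs at most a constant factor.
\end{itemize}
The lower bound carries over to any basis fulfilling A1 and A2 whose span contains $V$, by intersecting the polytope with $V$. Nothing is claimed about polytopes that change from step to step, or about descriptions with auxiliary variables.

The set $\cC$ is a maximal output admissible set in the sense of \cite{GT}. In discrete time such sets are invariant polytopes under standard assumptions. This is used in \cite{MD2}, and upper bounds on their complexity are given in \cite{OK}. Invariant polyhedral approximations in continuous time are surveyed in \cite{Bl}. The lower bounds on the number of facets that we know of rely on oscillatory modes, going back to \cite{DD}, or on switching \cite{AJ}. For recent work relating the spectrum of a Markov chain to its size, see \cite{BL}. Spectral information alone cannot give \eqref{eq:main}, because $M$ has a single real eigenvalue and admits an invariant polytope with $2s$ facets. Indeed, for $\lambda=1$ the shift acts on the coordinates $z_j=p^{(j)}(0)$ by $\dot z_j=-z_j+z_{j+1}$, which leaves the unit cube invariant.

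The term $s/\sqrt\epsilon$ is the familiar cost of bounding a polynomial by its samples \cite{EZ}. Our contribution is the third term, uniformly in all parameters. The factor $\exp(cs^2/N)$ is known from polynomials that are bounded at $N$ equally spaced points \cite{CR,PTK}. There it can be avoided by moving the points. For $\Td=0$, Thm.~\ref{Thm} shows that R3 enforces it for every choice of points, and even for arbitrary linear functionals.

\section{Constraint sampling with graded tightening}\label{Sec:Upper}
In \cite[Sec.~3.1]{MD} all sampled constraints are tightened by the same amount. We let the tightening increase with time, a device that is used against disturbances in robust MPC \cite{CRZ}. Here it absorbs the interpolation error. Both schemes are analyzed in the variable $y=\sqrt t$, in which B1 applies.

\subsection{Fast sampling}
\begin{proposition}\label{Prop:Fast}
Let $0<\epsilon\leq s$, $\gamma:=\epsilon/(3\sqrt s)$, $\delta:=\gamma/(2Ks)$, and $n:=\lceil12Ks^2/\epsilon\rceil$. The polytope $\cP$ defined by
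\begin{equation}
|f(i^2\delta^2)|\leq e^{-\gamma i\delta},\quad i=0,\dots,n,\label{eq:graded}
\end{equation}
fulfills R1 and R2, and $S_t\cP\subset\cP$ for all $t\geq0$.
\end{proposition}
\begin{proof}
We have $2\sqrt s\leq n\delta\leq3\sqrt s$. Thus $\gamma n\delta\leq\epsilon$, which gives R2.

Let $f\in\cP$ and $G(y):=e^{\gamma y}f(y^2)$, so that \eqref{eq:graded} reads $|G(i\delta)|\leq1$. Completing the square shows that $G(\cdot+\gamma/2)$ has the form required in B1, with degree at most $2s-2$. Since $\gamma\leq\sqrt s/3$, it follows that
\begin{equation}
|G(y)|\leq\frac{\sqrt{2s}}{y-\gamma/2}\|G\|_{\mathbb R}\leq\frac45\|G\|_{\mathbb R},\quad\forall y\geq2\sqrt s.\label{eq:tail}
\end{equation}
In addition $|G(-y)|\leq|G(y)|$ for $y\geq0$, so the maximum of $|G|$ is attained in $[0,n\delta]$. Linear interpolation gives $\|G\|_{\mathbb R}\leq1+Ks\delta^2\|G\|_{\mathbb R}/8$. As $Ks\delta^2\leq1/36$, we obtain $\|G\|_{\mathbb R}<5/4$. By \eqref{eq:tail}, the constraint with index $n$ is inactive.

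Suppose that a constraint with index $i<n$ is active, say $G(i\delta)=1$. Taylor's theorem and $G((i+1)\delta)\leq1$ yield $G'(i\delta)\leq Ks\delta\|G\|_{\mathbb R}/2<\gamma$. At $y=i\delta$ we therefore have
\begin{equation}
2ye^{\gamma y}\dot f(y^2)=G'(y)-\gamma G(y)<0,
\end{equation}
which means that $i\geq1$ and $\dot f(i^2\delta^2)<0$. The case $G(i\delta)=-1$ is symmetric. Hence each $f\in\cP$ satisfies $S_tf\in\cP$ for all sufficiently small $t>0$. Since $\cP$ is closed, this extends to all $t\geq0$. The constraint with index $0$, applied to $S_tf$, then gives R1.
\end{proof}

\subsection{Slow sampling}
If only the shift by $h$ matters, we may use grids whose spacing divides $h$. Finer grids are needed near $t=0$, and the tightening allows us to terminate them early.

\begin{proposition}\label{Prop:Slow}
For $0<\epsilon\leq1$ and $h>0$, R1--R3 can be met with at most $C(s/\sqrt\epsilon+s/h)$ sampled constraints.
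\end{proposition}
\begin{proof}
For $k\geq0$ define
\begin{equation*}
T_k:=8s\,4^{-k},\quad\epsilon_k:=\frac\epsilon8\,2^{-k/2},\quad d_k:=2^{-k}\sqrt{\epsilon_k/K},\quad b_0:=e^{-\epsilon},\quad b_{k+1}:=b_k+\epsilon_k.
\end{equation*}
All $b_k$ are below $1$, because $\sum_k\epsilon_k<\epsilon/2\leq1-e^{-\epsilon}$. Let $\delta_k:=h/\lceil h/d_k\rceil$, so that $\min\{h,d_k/2\}\leq\delta_k\leq d_k$. Let $J\geq1$ be the smallest integer with $KsT_J\leq\epsilon_0$. For each level $k<J$ we impose
\begin{equation}
|f(i\delta_k)|\leq b_k,\quad i=0,\dots,\lceil T_k/\delta_k\rceil.
\end{equation}
R2 is evident. Since $J\leq C\ln(2s/\epsilon)$, the number of sampling instants is at most
\begin{equation*}
\sum_{k<J}\Big(\frac{T_k}h+\frac{2T_k}{d_k}+2\Big)\leq C\Big(\frac sh+\frac s{\sqrt\epsilon}\Big).
\end{equation*}

Let $f$ satisfy the constraints. A time $t\in[T_{k+1},T_k]$, $k<J$, lies between two consecutive instants of level $k$, whose square roots differ by at most $\delta_k/\sqrt{T_{k+1}}$. Linear interpolation of $f(y^2)$ and B1 give
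\begin{equation}
|f(t)|\leq b_k+\frac{Ks\delta_k^2}{8T_{k+1}}\|f\|_\infty\leq b_k+\epsilon_k\|f\|_\infty.\label{eq:level}
\end{equation}
On $[0,T_J]$, a Taylor expansion of the even function $f(y^2)$ at $0$ gives $|f|\leq b_0+\epsilon_0\|f\|_\infty$. On $[T_0,\infty)$, B2 gives $|f|\leq\|f\|_\infty/4$. Consequently $\|f\|_\infty\leq b_k/(1-\epsilon_k)\leq1$ for some $k$, which is R1.

It now follows from \eqref{eq:level} and $b_0\geq1/4$ that $|f|\leq b_k$ on $[T_k,\infty)$ for each $k<J$. If $t$ is an instant of level $k$, then $t+h$ is again such an instant or exceeds $T_k$. In both cases $|f(t+h)|\leq b_k$, which is R3.
\end{proof}

\section{Reduction to a Markov chain}\label{Sec:Chain}
Let $\cP$ fulfill R1--R3 with $h>0$. It is bounded, so $N>s$, and its polar set is the convex hull of $a_1,\dots,a_N$. Taking polars translates the requirements as follows.

R1 provides, for each $t\geq0$, a probability vector $\alpha(t)$ with $\tau(t)=\sum_i\alpha_i(t)a_i$. We take barycentric coordinates in a fixed triangulation of the convex hull, so that $\alpha$ is continuous.

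R2 means that $e^{-\epsilon}a_i$ lies in the closed convex hull $\cC^\circ$ of $\{\pm\tau(t)\;|\;t\geq0\}$. Equivalently,
\begin{equation}
|a_i(f)|\leq e^\epsilon\|f\|_\infty,\quad\forall f\in V.\label{eq:R2}
\end{equation}

R3 provides a row-stochastic matrix $W\in\mathbb R^{N\times N}$ such that
\begin{equation}
e^{Mh}a_i=\sum_jW_{ij}a_j,\qquad\text{that is,}\qquad a_i(S_hf)=\sum_jW_{ij}a_j(f).\label{eq:W}
\end{equation}
This is the standard description of invariant polytopes \cite{Bi}.

Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $W$ and initial distribution $\alpha(0)$, and put $Y_k:=a_{X_k}$. Then $\E Y_k=\tau(kh)$, and the vectors $\xi_k:=Y_{k+1}-e^{Mh}Y_k$ are martingale differences. A lower bound on $N$ is thus a lower bound on the number of states of a chain whose mean follows the curve $\tau$.

\section{Lower bounds}\label{Sec:Lower}
\subsection{The case of high accuracy}
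For small $\epsilon$ the chain is concentrated near its mean. It then has to travel a distance of order $s$ with little quadratic variation, which takes many states. The use of a martingale to trade variance against the number of states follows \cite{AS}.

\begin{proposition}\label{Prop:High}
There is an absolute constant $\epsilon_*\in(0,1]$ such that the following holds for $\epsilon\leq\epsilon_*$. R1 and R2 imply $N\geq cs/\sqrt\epsilon$. If R3 also holds with $0<h\leq1/6$, then $N\geq cs^2/(\epsilon+sh)$.
\end{proposition}
\begin{proof}
Step 1 proves the first claim. Steps 2 and 3 bound the variance and the quadratic variation of the chain, and Step 4 counts its states.

Step 1): By R1, for each $T\in[0,m]$ there is an index $i$ with $a_i(\psi_T)\geq1$. If one index serves both $T$ and $T'$, then \eqref{eq:R2} and B4 give
\begin{equation*}
2e^{-\epsilon}\leq\|\psi_T+\psi_{T'}\|_\infty\leq2-c\min\{1,(T-T')^2/4\}.
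\end{equation*}
For small $\epsilon_*$ this forces $|T-T'|\leq C\sqrt\epsilon$. Hence $N\geq cm/\sqrt\epsilon$.

Step 2): By A1 and B2, every $f=\tau\T\eta$ with $|\eta|=1$ satisfies $\|S_{m/6}f\|_\infty\leq C$. Applying the derivative bound of B2 to $S_{m/6}f$, we conclude that
\begin{equation}
|\tau(t)|\leq C,\quad|\dot\tau(t)|\leq C,\quad\forall t\geq m/3.\label{eq:bulk}
\end{equation}
Let $R:=e^{Mm/3}$, so that $R\tau(t)=\tau(t+m/3)$. For $T\in[0,m]$ we claim that
\begin{equation}
|R(v-\tau(T))|^2\leq C\,(1-v(\psi_T)),\quad\forall v\in\cC^\circ.\label{eq:expose}
\end{equation}
For $v=\tau(t)$ the left side is at most $C\min\{1,(t-T)^2\}$ by \eqref{eq:bulk}, and B4 applies. For $v=-\tau(t)$ the left side is bounded and $1-v(\psi_T)\geq1$. The general case follows by convexity.

We insert $v=e^{-\epsilon}Y_k$ and $T=kh\leq m$ into \eqref{eq:expose} and take expectations. The right side becomes $C(1-e^{-\epsilon})$. Since the mean minimizes the mean square distance, we obtain
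\begin{equation}
\E|R(Y_k-\tau(kh))|^2\leq e^{2\epsilon}\,\E|R(e^{-\epsilon}Y_k-\tau(kh))|^2\leq C\epsilon.\label{eq:var}
\end{equation}

Step 3): Choose an integer $l$ with $1/6\leq lh\leq1/3$. Put $n:=ml$, so that $nh\leq m/3$, and $Z_k:=R^2Y_k$. The terms in
\begin{equation*}
R(Y_n-\tau(nh))=Re^{Mnh}(Y_0-\tau(0))+\sum_{k<n}Re^{M(n-1-k)h}\xi_k
\end{equation*}
are orthogonal in mean square. Moreover $|R^2\xi_k|\leq|Re^{M(n-1-k)h}\xi_k|$, because $e^{Mt}$ is a contraction. Thus \eqref{eq:var} yields $\sum_{k<n}\E|R^2\xi_k|^2\leq C\epsilon$. The drift satisfies $|R^2(e^{Mh}-I)Y_k|\leq Ch$, by \eqref{eq:bulk} and $e^{-\epsilon}Y_k\in\cC^\circ$. Together,
\begin{equation}
\E\sum_{k<n}|Z_{k+1}-Z_k|^2\leq C(\epsilon+nh^2)\leq C(\epsilon+sh).\label{eq:QV}
\end{equation}

Step 4): Consider the points $p_i:=\E Z_{il}=\tau(t_i)$, where $t_i:=ilh+2m/3\leq m$ and $i=0,\dots,m$. For $i\neq j$, B4 gives $(p_i-p_j)(\psi_{t_i})\geq c$, and the parameter vector of $\psi_{t_i}$ has norm at most $C$. The points therefore have mutual distance at least $d$, for an absolute constant $d>0$.

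Let $J$ be the number of indices $i$ with $|Z_{il}-p_i|\leq d/4$. For small $\epsilon_*$, \eqref{eq:var} and Chebyshev's inequality give $\E J\geq3(m+1)/4$.

Joining consecutive points of the path $Z_0,\dots,Z_n$ produces a connected graph on at most $N$ distinct points. Choose a spanning tree, draw its edges as segments, and let $\Lambda$ be its length. If $J\geq2$, the tree has length at least $d/4$ inside each of $J$ disjoint open balls of radius $d/2$ around the $p_i$. In any case $\Lambda\geq(J-1)d/4$, and hence $\E\Lambda\geq cs$. The tree has fewer than $N$ edges, which correspond to different steps of the path. The Cauchy--Schwarz inequality thus gives $\Lambda^2\leq N\sum_{k<n}|Z_{k+1}-Z_k|^2$. With \eqref{eq:QV} we arrive at $cs^2\leq N(\epsilon+sh)$.
\end{proof}

\subsection{The case of low accuracy}
For large $\epsilon$ the chain need not be concentrated, and the preceding argument fails. We work with volumes instead, so that the factor $e^\epsilon$ enters only through its logarithm. The number of states is detected by the following lemma, which is proved in Sec.~\ref{Sec:Det}.

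\begin{lemma}\label{Lem:Det}
Let $L\in\mathbb R^{N\times N}$ have nonpositive off-diagonal entries, positive row sums, and nonnegative column sums. For every $\Phi\in\mathbb R^{N\times m}$ of rank $m$,
\begin{equation}
\det(\Phi\T L\Phi)\leq\Big(\frac{eN}m\Big)^m\det\big(\sym(\Phi\T L\Phi)\big).
\end{equation}
\end{lemma}

It will be enough to treat the case $\epsilon=sh$.

\begin{proposition}\label{Prop:Low}
If R1--R3 hold with $\epsilon=sh\geq1$, then $N\geq cs/h$.
\end{proposition}
\begin{proof}
The proof has five steps. We select a subspace of trajectories that are negligible at early times, and we equip $V$ with a scalar product given by the chain. We then find a translate of the subspace on which the shift nearly preserves volume. After estimating two further volumes on this translate, we apply Lemma~\ref{Lem:Det}.

A small absolute constant $\theta\leq1/4$ is fixed in Step 1. Since $N>s$, we may assume $h\leq\theta$. Then $s\geq1/h\geq4$ and $\epsilon\leq s$.

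Step 1): Let $n:=s-m$ and
\begin{equation*}
w(t):=e^{-t}\prod_{j=1}^{n-1}(t+jh),\qquad U:=\operatorname{span}\{tw,\dots,t^mw\},\qquad U^+:=U\oplus\mathbb Rw\subset V.
\end{equation*}
The function $w$ is positive on $[0,\infty)$. Using $jh\leq\theta s$ and $(1+t/s)^{n-1}\leq e^t$, we find
\begin{equation}
\|w\|_\infty\leq s^{n-1},\qquad\min_{[s,2s]}w\geq e^{-2s}s^{n-1},\qquad\max_{[0,\theta s]}w\leq(2\theta s)^{n-1}.\label{eq:w}
\end{equation}
Let $f=pw\in U$ with $\|f\|_2=1$. By B2 we have $|f|\leq C$ on $[s,2s]$. Hence B3 and \eqref{eq:w} give $|f|\leq Ce^{4s}(2\theta)^{n-1}$ on $[0,\theta s]$. As $n-1\geq s/4$, we can fix $\theta$ such that this bound is at most $e^{-s}$. Using B2 for $t\geq\theta s$, we obtain
\begin{equation}
\|f\|_\infty\leq C\|f\|_2,\qquad\int_{\theta s}^{3s}f^2\dt\geq\tfrac12\|f\|_2^2,\qquad\forall f\in U.\label{eq:U}
\end{equation}

Step 2): Define
\begin{equation*}
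\rho:=e^{-h/s},\qquad\beta:=\int_0^h\alpha(t)\dt,\qquad\pi\T:=\beta\T\sum_{k\geq0}\rho^kW^k.
\end{equation*}
The chain cannot leave the support of $\pi$. We discard all other indices, which preserves \eqref{eq:W} and does not increase $N$. Note that $\pi\T(I-\rho W)=\beta\T\geq0$ and $\sum_i\pi_i=h/(1-\rho)\leq2s$. In particular,
\begin{equation*}
L:=\operatorname{diag}(\pi)(I-\rho W)
\end{equation*}
satisfies the assumptions of Lemma~\ref{Lem:Det}.

Let $\langle f,g\rangle_\pi:=\sum_i\pi_ia_i(f)a_i(g)$. For $t\in[0,h]$, the mean of $a_i(f)$ under the distribution $\alpha(t)\T W^k$ equals $f(t+kh)$. Jensen's inequality and \eqref{eq:R2} therefore give
\begin{equation}
e^{-3}\|f\|_2^2\leq\int_0^\infty e^{-t/s}f^2\dt\leq\|f\|_\pi^2\leq2se^{2\epsilon}\|f\|_\infty^2.\label{eq:pi}
\end{equation}
Put $B:=\rho S_h$ and $A:=I-B$. From \eqref{eq:W}, Jensen's inequality, and $\rho\pi\T W\leq\pi\T$, it follows that
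\begin{equation}
\|Bf\|_\pi^2\leq\rho\|f\|_\pi^2,\qquad\langle g,Af\rangle_\pi=\sum_{i,j}a_i(g)L_{ij}a_j(f).\label{eq:B}
\end{equation}

Step 3): Let $f_1,\dots,f_m$ be a basis of $U$ that is orthonormal for $\|\cdot\|_2$. Let $v_k$ be the Gram determinant of $B^kf_1,\dots,B^kf_m$ with respect to $\langle\cdot,\cdot\rangle_\pi$. By \eqref{eq:R2} and \eqref{eq:U},
\begin{equation*}
\sum_ja_i(f_j)^2=\max_{f\in U,\ \|f\|_2=1}a_i(f)^2\leq Ce^{2\epsilon}.
\end{equation*}
The Gram matrix for $k=0$ thus has trace at most $Cse^{2\epsilon}$. Since $\epsilon\geq1$, this implies $v_0\leq e^{Cm\epsilon}$.

For $r:=\lfloor\theta s/h\rfloor$, \eqref{eq:U} and \eqref{eq:pi} give $\|B^rf\|_\pi^2\geq e^{-6}\|f\|_2^2$ on $U$, so that $v_r\geq e^{-6m}$. Consequently there is an index $k<r$ with
\begin{equation*}
\ln(v_k/v_{k+1})\leq Cm\epsilon/r\leq Csh^2.
\end{equation*}
We fix this $k$ and a $\pi$-orthonormal basis $e_1,\dots,e_m$ of $S_{kh}U$. Write the Gram matrix of $Be_1,\dots,Be_m$ as $I-D$. Then $D\succeq0$ by \eqref{eq:B}, and $\det(I-D)=v_{k+1}/v_k$. Hence
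\begin{equation}
\tr D\leq-\ln\det(I-D)\leq Csh^2.\label{eq:D}
\end{equation}

Step 4): Let $\Gamma$ and $Q$ be the Gram matrices of the vectors $Ae_j$ and $(hI+A)e_j$, respectively. We claim that
\begin{equation}
\det\Gamma\geq e^{-Cs}h^{2m},\qquad\det Q\leq e^{Cs}h^{2m}.\label{eq:vol}
\end{equation}
In this step, volumes and distances refer to the Euclidean norm $\|f\|_*:=\|S_{kh}f\|_\pi$, which satisfies
\begin{equation}
e^{-Cs}\|f\|_\infty\leq\|f\|_*\leq e^{Cs}\|f\|_\infty.\label{eq:crude}
\end{equation}
The upper bound follows from \eqref{eq:pi}. For the lower bound, B3 and $kh\leq s$ give $\|f\|_\infty\leq e^{4s}\|S_{kh}f\|_\infty$, while B2, B3, and \eqref{eq:pi} give $\|g\|_\infty\leq e^{Cs}\|g\|_\pi$ for all $g\in V$.

For $z>1$, let $\Delta(z)$ be the factor by which $zI-S_h$ multiplies the $m$-dimensional volume of subsets of $U$. With $z_1:=1/\rho$ and $z_2:=(1+h)/\rho\leq e^{2h}$ we have
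\begin{equation*}
\det\Gamma=\rho^{2m}\Delta(z_1)^2,\qquad\det Q=\rho^{2m}\Delta(z_2)^2.
\end{equation*}
The choice of $w$ implies
\begin{equation*}
S_h(t^iw)=e^{-h}(t+h)^{i-1}(t+nh)\,w,\quad i=1,\dots,m.
\end{equation*}
The linear map that fixes $w$ and equals $zI-S_h$ on $U$ therefore maps $U^+$ to itself. It is triangular in the basis $w,tw,\dots,t^mw$ and has determinant $(z-e^{-h})^m$. Computing $(m+1)$-dimensional volumes as base times height, we get
\begin{equation}
\Delta(z)\,\dist\big(w,(zI-S_h)U\big)=(z-e^{-h})^m\dist(w,U).\label{eq:height}
\end{equation}
Both distances are at most $\|w\|_*$, and $ch\leq z-e^{-h}\leq Ch$ for $z\in\{z_1,z_2\}$. In view of \eqref{eq:crude}, the claim follows once we show that $\|w-g\|_\infty\geq e^{-Cs}\|w\|_\infty$ for all $g\in U$ and for all $g\in(z_2I-S_h)U$.

If $g\in U$, then $w-g=pw$ with $p(0)=1$. By B3 we have $\max_{[s,2s]}|p|\geq6^{-s}$, and \eqref{eq:w} gives the required bound.

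For the second case, consider the functional $\ell(f):=\sum_{j\geq0}z_2^{-j}f(jh)$. For $f\in U$ the sum telescopes to $\ell((z_2I-S_h)f)=z_2f(0)=0$. Furthermore, $|\ell(f)|\leq(1+1/h)\|f\|_\infty\leq2s\|f\|_\infty$ on $V$. All terms of $\ell(w)$ are positive, and a single term with $jh\in[s,2s]$ shows that $\ell(w)\geq e^{-6s}\|w\|_\infty$. Hence $2s\|w-g\|_\infty\geq e^{-6s}\|w\|_\infty$ for $g\in(z_2I-S_h)U$. This proves \eqref{eq:vol}.

Step 5): Let $\Phi_{ij}:=a_i(e_j)$ and $A_0:=\Phi\T L\Phi$. The matrix $\Phi$ has rank $m$, and by \eqref{eq:B} the entries of $A_0$ are $\langle e_i,Ae_j\rangle_\pi$. The identity
\begin{equation*}
2\langle f,Af\rangle_\pi=\|f\|_\pi^2-\|Bf\|_\pi^2+\|Af\|_\pi^2
\end{equation*}
shows that $2\sym A_0=D+\Gamma$. Since $Q=h^2I+2h\sym A_0+\Gamma$, we have $Q\succeq\Gamma$ and $Q\succeq h^2I$. With \eqref{eq:D} and \eqref{eq:vol} this yields
\begin{equation}
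\det(\sym A_0)\leq\det(Q+D)\leq\det Q\,\exp(\tr D/h^2)\leq e^{Cs}h^{2m}.\label{eq:symdet}
\end{equation}

The vectors $Ae_j$ lie in $S_{kh}U^+$, in which $S_{kh}U$ has codimension one. Hence $\Gamma=A_0\T A_0+bb\T$ for a vector $b\in\mathbb R^m$, and $|b|\leq2$ by \eqref{eq:B}. Again by \eqref{eq:B}, the smallest singular value of $A_0$ is at least $1-\sqrt\rho\geq1/(4s^2)$. Therefore
\begin{equation*}
\det\Gamma=(\det A_0)^2\big(1+|(A_0\T)^{-1}b|^2\big)\leq(1+64s^4)(\det A_0)^2.
\end{equation*}
The determinant of $A_0$ is positive because $\sym A_0\succ0$, so \eqref{eq:vol} gives $\det A_0\geq e^{-Cs}h^m$. Lemma~\ref{Lem:Det} and \eqref{eq:symdet} now imply $(eN/m)^m\geq e^{-Cs}h^{-m}$. Taking $m$-th roots and using $m\geq s/3$ completes the proof.
\end{proof}

\subsection{Combination of the bounds}
\begin{proof}[Proof of Thm.~\ref{Thm}]
If $\epsilon\geq sh$, Prop.~\ref{Prop:Fast} with accuracy $\min\{\epsilon,s\}$ gives $N^*\leq C(s+s^2/\epsilon)$. If $\epsilon<sh$, Prop.~\ref{Prop:Slow} with accuracy $\min\{\epsilon,1\}$ gives $N^*\leq C(s+s/\sqrt\epsilon+s/h)$. This is the upper bound in \eqref{eq:main}. If R3 is dropped, we use the second construction with $h=1$.

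The bound $N\geq c(s+s/\sqrt\epsilon)$ follows from $N>s$ and the first part of Prop.~\ref{Prop:High}, and does not use R3. It remains to show that $N\geq cs^2/(\epsilon+sh)$. We may assume $h>0$, since the case $h=0$ follows by letting $h$ tend to zero. For $h>1/6$ the claim follows from $N>s$. For $h\leq1/6$ and $\epsilon\leq\epsilon_*$ it is contained in Prop.~\ref{Prop:High}.

For $\epsilon>\epsilon_*$, let $h'$ be the smallest multiple of $h$ with $sh'\geq\max\{1,\epsilon\}$. The polytope fulfills R1--R3 with sampling time $h'$ and accuracy $sh'$. Since $sh'\leq(\epsilon+sh)/\epsilon_*$, Prop.~\ref{Prop:Low} gives $N\geq cs/h'\geq cs^2/(\epsilon+sh)$.
\end{proof}

\section{Properties B1--B4}\label{Sec:PropB}
We rely on two published results. Let $q$ be a polynomial of degree at most $n$, where $n\geq1$. According to \cite{MS}, the maximum of $|q(y)|e^{-y^2}$ over $\mathbb R$ is attained in $[-\sqrt n,\sqrt n]$. According to \cite{Fr}, $\|q'e^{-y^2}\|_{\mathbb R}\leq C\sqrt n\,\|qe^{-y^2}\|_{\mathbb R}$.

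\emph{Property B1.} Applying the first result to $yq(y)$ gives $\|yG\|_{\mathbb R}\leq\sqrt{n+1}\,\|G\|_{\mathbb R}$. The second result and $G'=q'e^{-y^2}-2yG$ then give $\|G'\|_{\mathbb R}\leq C\sqrt n\,\|G\|_{\mathbb R}$. The function $G'$ has the same form with degree at most $n+1$, so the estimate can be repeated.

\emph{Property B2.} The function $G(y):=y^2f(y^2)$ attains its maximum modulus at some $y_*\in[0,\sqrt{2s}]$, which proves the first inequality. The second is B1 applied to $f(y^2)$. By B1 we also have $|G|\geq\|G\|_{\mathbb R}/2$ on $[y_*,y_*+1/(4\sqrt{Ks})]\subset[0,\sqrt{3s}]$. The third inequality follows from
\begin{equation*}
\|f\|_2^2=\int_0^{\sqrt{3s}}2y^{-3}G(y)^2\,\mathrm dy\geq cs^{-2}\|G\|_{\mathbb R}^2.
\end{equation*}

\emph{Property B3.} Let $\mathsf T_j$ denote the Chebyshev polynomials. By their extremal growth outside $[-1,1]$, the first inequality holds with the factor $\mathsf T_{s-1}(3)\leq6^s$. The second follows because $\|f\|_\infty$ is attained in $[0,2s]$ by B2, and $6e^2<e^4$.

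\emph{Property B4.} Let $j$ be the largest odd integer with $j\leq(m+1)/2$, so that $j\geq m/4$. Define $\psi_T(t):=\psi(t-T)$, where
\begin{equation*}
\psi(u):=\Big(1+\frac um\Big)^me^{-u}q(u),\qquad q(u):=\Big(\frac{\mathsf T_j(x)}{jx}\Big)^2,\qquad x:=\frac u{8m}.
\end{equation*}
The polynomial factor has degree $m+2j-2<s$, so $\psi_T\in V$. Clearly $\psi(0)=1$. Only the values $u\geq-m$ matter, and for these $(1+u/m)^me^{-u}$ lies in $[0,1]$.

For $u=mv$ with $v\geq8$, the bound $\mathsf T_j(x)\leq2^{j-1}x^j$ gives
\begin{equation*}
\psi(u)\leq\big(\tfrac14v(1+v)e^{-v}\big)^m\leq e^{-u/2}.
\end{equation*}
For $|u|\leq8m$ write $x=\sin\phi$ with $|\phi|\leq\pi/2$. Then
\begin{equation*}
q(u)=\Big(\frac{\sin j\phi}{j\sin\phi}\Big)^2\leq\min\{1,(32/u)^2\}.
\end{equation*}
These two estimates bound the integral of $\psi_T^2$.

It remains to verify $\psi(u)\leq1-c\min\{1,u^2\}$ on $[-m,8m]$. For $m\leq4$ this holds because $(1+u/m)^me^{-u}$ has a unique, nondegenerate maximum at $0$ on this interval. For $m\geq5$ we have $j\geq3$. If $|\phi|\geq\pi/(2j)$, then $q\leq(j\sin\frac\pi{2j})^{-2}\leq4/9$. Otherwise,
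\begin{equation*}
1-q(u)=\frac2{j^2}\sum_{k,l=1}^j\sin^2((k-l)\phi)\geq cj^2\phi^2\geq cu^2.
\end{equation*}

\section{The determinant inequality}\label{Sec:Det}
We use the directed matrix-tree theorem \cite{Ch} in the following form. Let $X\in\mathbb R^{N\times N}$ have off-diagonal entries $-x_{ij}$ and row sums $r_i$. Then $\det X$ is a sum over the rooted spanning forests on $\{1,\dots,N\}$, with edges directed towards the roots. Each forest contributes the product of $x_{ij}$ over its edges and $r_i$ over its roots, which is a product of $N$ factors.

\begin{proof}[Proof of Lemma~\ref{Lem:Det}]
The matrix $L_0:=\sym L$ is strictly diagonally dominant with positive diagonal, and hence positive definite. For $\mu\in(0,1]$ consider
\begin{equation*}
L_\mu:=\frac{1+\mu}2L+\frac{1-\mu}2L\T=L_0^{1/2}(I+\mu\Omega)L_0^{1/2},\qquad\Omega:=L_0^{-1/2}\,\frac{L-L\T}2\,L_0^{-1/2}.
\end{equation*}
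Each of the weights $x_{ij}$ and $r_i$ of $L_\mu$ is nonnegative and at most $1+\mu$ times the corresponding weight of $L_0$. The matrix-tree theorem thus gives $\det L_\mu\leq(1+\mu)^N\det L_0$. In terms of the singular values $\sigma_1\geq\dots\geq\sigma_N$ of the skew-symmetric matrix $\Omega$, it follows that
\begin{equation*}
\prod_{j=1}^N(1+\mu^2\sigma_j^2)^{1/2}\leq e^{\mu N}.
\end{equation*}
The claim is unaffected if $\Phi$ is multiplied from the right by an invertible matrix. We may therefore assume that $O:=L_0^{1/2}\Phi$ has orthonormal columns, so that $\sym(\Phi\T L\Phi)=I$. The matrix $O\T\Omega O$ is skew-symmetric, and its $j$-th singular value is at most $\sigma_j$. Hence
\begin{equation*}
\det(\Phi\T L\Phi)=\det(I+O\T\Omega O)\leq\prod_{j=1}^m(1+\sigma_j^2)^{1/2}\leq\mu^{-m}e^{\mu N}.
\end{equation*}
Choosing $\mu=m/N$ gives the result.
\end{proof}

\end{document}
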